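# Multi-Agent Learning from Sample-Based Learners: One Trajectory Reveals the Game

Claude

*Autonomous unpublished manuscript*

## Abstract

"Learning from a Learner (LfL)" infers rewards from agents that are still learning. Its multi-agent theory assumes exact policy evaluation and guarantees recovery only of each agent's reward averaged over the policies of the others. We study agents that evaluate by temporal differences, using the same transitions that the observer sees, and we prove that their sampling noise reveals the entire game. Consider independent Q-learners or soft Q-learners with Boltzmann exploration and step sizes of order $\eta$, in any communicating general-sum Markov game. One passively observed trajectory of length $T$ determines each joint-action reward, up to shaping, with uniform error $\tilde O(1/\sqrt{\eta T})$. This rate is minimax optimal up to a logarithm, and it requires no genericity, convergence or intervention. The constant is polynomial in the size of the reward model and in an exploration time. If actions can fail, the shaping ambiguity shrinks to one additive constant. For small step sizes we give polynomial-time estimators for soft Q-learning and for sampled soft policy iteration. In contrast, observing exact soft policy iteration can require a number of samples exponential in the number of the opponents' joint actions.

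## 1. Introduction

Inverse Reinforcement Learning (IRL) asks which reward explains an observed behavior. In a game, the reward of an agent is a function of the state and of the actions of all agents. An observer needs this whole function to predict the response to a new opponent, to find the other equilibria, or to recognize a social dilemma. An equilibrium does not supply it, because each agent is seen facing only one policy of the others.

Jacq et al. (2019) proposed to watch an agent while it learns. Caliskan, Chini and Maghsudi (2023) brought this idea to Markov games. They showed that a step of multi-agent soft policy iteration (MA-SPI) determines an agent's reward averaged over the current policy of its opponents, up to shaping. Their analysis does not say whether the joint-action reward can be recovered, or from how much data. They also leave open the case of agents that change their policy after every transition, such as soft Q-learners. No policy is then sampled long enough to be estimated directly.

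We start from a feature of their setting that their analysis does not use. The agents evaluate their policies by temporal differences (TD), on the very trajectories that are public. The learner's sampling noise is therefore visible to the observer. Each realized joint action acts as a small randomized experiment, which moves the learner's later behavior by an amount that depends on the reward of that joint action. These experiments continue after the policies have settled near an equilibrium.

Here we show that these experiments suffice in every communicating game. Our contributions are the following.

- We recover the joint-action reward from one trajectory at rate $\tilde O(1/\sqrt{\eta T})$, up to exactly those shapings that no observer can detect (Theorem 6.1). The rate is optimal up to a logarithm (Theorem 6.5).
- We obtain a polynomial rate when the step size is unknown and the opponents are not learners (Theorem 6.2).
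- We give polynomial-time estimators for sampled MA-SPI and for soft Q-learning. The second also predicts the learner online with logarithmic total error (Theorems 6.3 and 6.4).
- We show that replacing TD evaluation by exact evaluation can make the problem exponentially harder (Theorem 6.6).

The rate has a simple intuition. A transition moves a logit by about $\eta$, and the effect lasts about $1/\eta$ steps. A reward that is wrong by $\varepsilon$ should thus mispredict the logits by about $\varepsilon\sqrt\eta$. The main work is to prove that this discrepancy cannot be cancelled by the unknown initial table, by bootstrapping, or by the coupled and possibly cycling dynamics of the other agents.

## 2. Related Work

The closest works are those of Jacq et al. (2019) and Caliskan et al. (2023). Other single-agent versions of the problem treat gradient learners (Ramponi et al., 2020), bandit learners (Guo et al., 2022), and no-regret or asymptotically Boltzmann learners (Abdel Sadek et al., 2026).

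Most guarantees for games concern agents that respond exactly to the policies of the others. An equilibrium identifies only averaged rewards unless structure or a rank condition is assumed (Freihaut & Ramponi, 2025; Liao et al., 2025). Bergerault et al. (2026) obtain minimax rates in normal-form Stackelberg games by letting the leader choose informative policies, and they list dynamic games as open.

For dynamic games, Liu and Lin (2026) prove two obstructions. With one transition kernel and unrestricted payoffs, every potential shaping (Ng et al., 1999) stays invisible, whatever the opponents do. This is why several environments are used to remove shaping (Cao et al., 2021; Rolland et al., 2022). Moreover, if the opponents' policies vary within radius $r$, an interaction among $k$ of them is attenuated by $r^k$. We show that TD learners escape both obstructions, under passive observation in a single environment.

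Fitting a learning rule by maximum likelihood is common practice (Daw, 2011), and we claim no novelty for that estimator. Aubert et al. (2023) analyze it for the learning rate of Exp3. An and Du (2026) apply it to multi-agent trajectories, and prove identifiability of payoff differences in a conditional logit model without an internal learning state. To our knowledge, no finite-sample recovery guarantee was known for interacting TD learners.

Our proofs use the Poisson equation method (Benveniste et al., 1990), the Hellinger analysis of maximum likelihood (van de Geer, 2000), and Bayesian mixtures for logistic prediction (Kakade & Ng, 2004; Foster et al., 2018). Accumulating anti-concentration over blocks of time follows Simchowitz et al. (2018).

## 3. Problem Setting

**Definition 3.1.** A Markov game with $N$ agents has a finite state space $\mathcal S$, finite action sets $\mathcal A^j$ with $|\mathcal A^j|\ge2$, a kernel $P(s'|s,\boldsymbol a)$, rewards $R^j(s,\boldsymbol a)$ and a discount $\gamma\in[0,1)$. Its set of transitions is $\mathcal Z=\{(s,\boldsymbol a,s'):P(s'|s,\boldsymbol a)>0\}$. The game is *communicating* if every state can be reached from every other.

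We write $z_t=(s_t,\boldsymbol a_t,s_{t+1})$ and let $\mathcal F_t$ be the history up to and including $s_t$. We fix the observed agent $i$ and drop its superscript from $R,Q,\pi,a,v,\eta_t$. The results apply to each agent in turn.

All unmarked norms are sup norms. For a vector $q$, let $\operatorname{osc}q=\max q-\min q$, and let $\sigma(q)\propto e^{q/\alpha}$ be the Boltzmann distribution at temperature $\alpha>0$. For a table $D$, let $\operatorname{osc}D=\max_s\operatorname{osc}D(s,\cdot)$. The table $e_t$ is the indicator of $(s_t,a_t)$, and $\mathcal H$ is the Shannon entropy.

**Assumption 3.2.** We have $R=\langle w,\phi\rangle$ for known features $\phi(s,\boldsymbol a)\in[-1,1]^d$. The entries of $w$ and of the initial table $Q_0$ lie in $[-B,B]$ for a known $B\ge1$. The observer sees $z_0,\dots,z_{T-1}$ and knows $\alpha$, $\gamma$ and the update rule of agent $i$. It does not know $P$, any reward, any table, or the update rules of the others.

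Indicator features allow arbitrary rewards. Let $\mathcal G$ be the set of functions on $\mathcal Z$ of the form
$$f(z)=\lambda(s,a)\,\rho(s,\boldsymbol a)+c(s,a,s'),$$
with $\rho$ in the span of the features and $\lambda,c$ arbitrary.

**Assumption 3.3 (Exploration time).** There are sets $\Pi(s)$ of distributions on joint actions such that the joint policy satisfies $\boldsymbol\pi_t(\cdot|s)\in\Pi(s)$ for all $t,s$. Call a play *admissible* if it draws each joint action from a member of $\Pi(s_t)$ chosen as a function of the past. There is an integer $\Lambda\ge2$ with the following property. For every admissible play, starting state and $f\in\mathcal G$, the expected number of steps needed to see a transition with $|f(z)|\ge\|f\|/\Lambda$ is at most $\Lambda$.

*Remark 3.4.* It suffices that each single transition has expected waiting time at most $\Lambda$. The learners below have bounded tables, so their action probabilities are bounded away from zero. The assumption therefore holds in **every** communicating game, with $\Lambda$ independent of $T$ and of the step sizes.

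We enlarge $\Lambda$ so that it also bounds $N$, $d$, $B$, $|\mathcal S|$, $|\mathcal A^j|$, $\alpha$, $1/\alpha$, $1/(1-\gamma)$, $\|R^j\|$, $\|Q_0^j\|$ and the numbers $|v^j(0)|$ introduced below. The symbols $C,C',C_1,C_2$ denote powers of $\Lambda$ with absolute exponents, and $C$ may change between occurrences. Throughout, $T\ge2$, $\delta\in(0,1/2]$ and $L=\ln(T/\delta)$.

## 4. Multi-agent Temporal-Difference Learning

### 4.1. Online Learners

A *backup* is a function $v$ of a vector of action values such that
$$\min(q'-q)\le v(q')-v(q)\le\max(q'-q).\tag{1}$$
Such operators go back to Littman and Szepesvári (1996).

**Definition 4.1.** Online learners draw $a^j_t\sim\pi_t^j(\cdot|s_t)=\sigma(Q^j_t(s_t,\cdot))$ independently. They then update one entry:
$$Q^j_{t+1}(s_t,a^j_t)=(1-\eta^j_t)Q^j_t(s_t,a^j_t)+\eta^j_t\big[R^j(s_t,\boldsymbol a_t)+\gamma v^j(Q^j_t(s_{t+1},\cdot))\big].\tag{2}$$

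The backup $v=\max$ gives Q-learning. The *soft backup* $v(q)=\alpha\ln\sum_ae^{q_a/\alpha}$ gives soft Q-learning (Haarnoja et al., 2017). It satisfies, for every distribution $p$,
$$v(q)=\langle p,q\rangle+\alpha\mathcal H(p)+\alpha D_{\rm KL}(p\,\|\,\sigma(q)).\tag{3}$$

**Assumption 4.2.** The step sizes $\eta_t^j\in[0,1]$ are deterministic. For some $\eta>0$, during the observation,
$$\eta^i_t\ge\eta,\qquad \eta^j_t\le\Lambda\eta,\qquad|\eta^j_{t+1}-\eta^j_t|\le\Lambda\eta^2\quad\text{for all }j.$$

The initial tables are arbitrary, so the observation may begin at any time. For example, the schedule $t^{-\omega}$ with $0\le\omega<1$ satisfies the assumption on $[T,2T)$, with $\eta=(2T)^{-\omega}$ and $\Lambda\ge4$.

### 4.2. Sampled MA-SPI

The next definition is Algorithm 1 of Caliskan et al. (2023), with evaluation phases of fixed length.

**Definition 4.3.** In round $h=0,\dots,H$, the agents play fixed policies $\pi^j_h$ for $n$ steps. Each agent starts from the zero table and applies (2) with a constant step size $\eta$ and the backup
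$$q\mapsto\langle\pi^j_h(\cdot|s_{t+1}),q\rangle+\alpha\mathcal H(\pi^j_h(\cdot|s_{t+1})).$$
It then sets $\pi^j_{h+1}(\cdot|s)=\sigma(Q^j(s,\cdot))$. *Exact* MA-SPI uses the exact soft Q-function in this last step instead.

### 4.3. Invariance Under Reward Shaping

We measure errors in the seminorm
$$\|\rho\|_{\rm sh}=\min_{g:\mathcal S\to\mathbb R}\ \max_{(s,\boldsymbol a,s')\in\mathcal Z}|\rho(s,\boldsymbol a)+\gamma g(s')-g(s)|.$$
It averages neither over the opponents' actions nor over the next state. Part (a) below is the equivalence between shaping and initialization due to Wiewiora (2003).

**Lemma 4.4.** *Let $g$ attain $\|\rho\|_{\rm sh}=\varepsilon$.*

*(a) If $\varepsilon=0$, online learners with parameters $(R,Q_0)$ and $(R+\rho,Q_0+g)$ generate the same law of trajectories.*

*(b) Adding $\rho$ to $R$ changes the value of every joint policy at $s$ by $g(s)$, up to an error $\varepsilon/(1-\gamma)$.*

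*(c) Join two states if they are possible successors of a common pair $(s,\boldsymbol a)$. If this graph is connected and $\gamma>0$, then $\min_{c\in\mathbb R}\|\rho-c\|\le2|\mathcal S|\varepsilon/\gamma$.*

*Proof.* (a) By (1), $v$ commutes with adding constants. By induction the two tables differ by $g$ at all times, so the policies coincide.

(b) The discounted sum of $g(s_t)-\gamma g(s_{t+1})$ telescopes.

(c) The values of $g$ at joined states differ by at most $2\varepsilon/\gamma$. So $g$ is within $(|\mathcal S|-1)\varepsilon/\gamma$ of a constant $\bar g$. Take $c=(1-\gamma)\bar g$. □

By (b), if every reward is recovered with error $\varepsilon$, then every Nash equilibrium of the game with the recovered rewards is a $2\varepsilon/(1-\gamma)$-equilibrium of the true game, and conversely.

## 5. Multi-Agent Learning from Sample-Based Learners

### 5.1. Estimating Rewards by Replay

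Let $\Theta$ be the box of parameters $\theta=(w,Q_0)$, and let $\theta^*$ be the true parameter. Given $\theta$, the observer can *replay* (2) along the observed transitions and obtain tables $Q^\theta_t$. The *replay estimator* maximizes
$$\ell(\theta)=\sum_{t<T}\ln\sigma(Q^\theta_t(s_t,\cdot))(a_t)\tag{4}$$
over $\Theta$, to within an additive error of 1, and returns $\hat R=\langle\hat w,\phi\rangle$.

### 5.2. Estimating Rewards from MA-SPI

Let $\hat\pi_h$ be the empirical policy of agent $i$ in round $h$. Replay round $h$ with reward $\langle w,\phi\rangle$ and with $\hat\pi_h$ in the backup. The final table $\hat Q^w_h$ is affine in $w$. The estimator solves the linear program
$$\min_{\|w\|\le B}\ \max_{h<H}\ \operatorname{osc}\big(\hat Q^w_h-\alpha\ln\hat\pi_{h+1}\big).\tag{5}$$
If some empirical frequency is zero or undefined, it returns $w=0$.

### 5.3. Semi-online Replay

For soft Q-learning, (4) need not be concave. We therefore linearize the backup at the observer's own prediction of the learner's policy. By (3), the error of this linearization is a prediction error, which the observer is already making small. For a distribution $\nu$ on $\Theta$, write $\operatorname{Pred}(\nu,\tilde Q,s)=\int\sigma(\tilde Q^\theta(s,\cdot))\,\nu(d\theta)$.

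> **Algorithm 1** Semi-online replay
>
> Let $\tilde Q_0^\theta$ be the table component of $\theta$, let $\nu_0$ be uniform, and set $\hat\pi_0=\operatorname{Pred}(\nu_0,\tilde Q_0,s_0)$.
>
> For $t=0,\dots,T-1$:
> 1. Observe $z_t$ and set $\nu_{t+1}(d\theta)\propto\sigma(\tilde Q^\theta_t(s_t,\cdot))(a_t)\,\nu_t(d\theta)$.
> 2. Set $p_t=\hat\pi_t$ if $s_{t+1}=s_t$, and $p_t=\operatorname{Pred}(\nu_{t+1},\tilde Q_t,s_{t+1})$ otherwise.
> 3. Obtain $\tilde Q^\theta_{t+1}$ by replaying (2) with the backup $q\mapsto\langle p_t,q\rangle+\alpha\mathcal H(p_t)$.
> 4. Predict $\hat\pi_{t+1}=\operatorname{Pred}(\nu_{t+1},\tilde Q_{t+1},s_{t+1})$. If $s_{t+1}\ne s_t$, this equals $p_t$ and is not recomputed.
>
> Return the reward of a maximizer, to within 1, of (4) with $\tilde Q$ in place of $Q$.

The tables $\tilde Q^\theta_t$ are affine in $\theta$. So every $\nu_t$ is log-concave, and the last step is a concave maximization.

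## 6. Error Bound Analysis

Assumptions 3.2 and 3.3 are in force in Sections 6.1 and 6.2. Appendix A proves the common lemmas, and Appendices B and C prove the theorems.

### 6.1. Reward Recovery Error Bounds

**Theorem 6.1 (Main theorem).** *Let the agents be online learners, with any backups, satisfying Assumption 4.2. With probability at least $1-\delta$, the replay estimator satisfies*
$$\|\hat R-R\|_{\rm sh}\le\frac{C\ln(T/\delta)}{\sqrt{\eta T}}.$$

*Proof.* See Appendix B. □

The bound holds for every reward, and the rate is the same for interactions of every order. By Lemma 4.4(a), the remaining ambiguity is unavoidable when $Q_0$ is unknown. For the schedule $t^{-\omega}$, the error is $\tilde O(T^{-(1-\omega)/2})$. Recovery thus succeeds even for square-summable step sizes, and even if the policies converge.

**Theorem 6.2 (Unknown step size, arbitrary opponents).** *Let agent $i$ be an online learner with an unknown constant step size in $[\eta_0,1]$, where $\eta_0>0$. Let the others use any history-dependent policies for which the play is admissible. Suppose that every single transition has expected waiting time at most $\Lambda$ under admissible plays. If (4) is maximized over the step size as well, then with probability at least $1-\delta$,*
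$$\|\hat R-R\|_{\rm sh}\le\frac{CL}{\eta_0^2\sqrt T}.$$

*Proof.* See Appendix B. □

**Theorem 6.3 (Sampled MA-SPI).** *Let the agents run sampled MA-SPI with $|\mathcal A^i|\ge3$, $\eta\le1/C$ and $H\ge C\ln(n/\delta)$. Put $T=n(H+1)$. With probability at least $1-\delta$, the solution of (5) satisfies*
$$\|\hat R-R\|_{\rm sh}\le C\sqrt{L/(\eta n)}.$$

*Proof.* See Appendix B. □

### 6.2. Policy Prediction Error Bound

**Theorem 6.4.** *In the setting of Theorem 6.1, let agent $i$ use the soft backup and let $\eta\le1/(CL^2)$. Algorithm 1 has a randomized implementation in time polynomial in $\Lambda$, $T$ and $\ln(1/\delta)$ such that, with probability at least $1-\delta$,*
$$\sum_{t<T}D_{\rm KL}\big(\hat\pi_t\,\|\,\pi_t(\cdot|s_t)\big)\le CL\qquad\text{and}\qquad\|\hat R-R\|_{\rm sh}\le\frac{CL}{\sqrt{\eta T}}.$$

*Proof.* See Appendix B. □

### 6.3. Lower Bounds

**Theorem 6.5 (The rate is optimal).** *Fix $\alpha$, $\gamma$ and a backup. For every $T$ and every constant step size $\eta\in(0,1]$, there are two games of online learners, with $\Lambda$ independent of $\eta$ and $T$, such that every estimator satisfies*
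$$\|\hat R-R\|_{\rm sh}\ge\tfrac12\min\big\{1,\ \alpha(1-\gamma)/\sqrt{\eta T}\big\}$$
*with probability at least $1/4$ in one of them. This holds even if everything except $R$ is known.*

*Proof.* See Appendix C. □

**Theorem 6.6 (Exact learners hide their rewards).** *Take any one-state game with $N\ge2$, $\|R^j\|\le1/2$ and $\alpha\ge2(N-1)$, and any initial policies. Put $m=\prod_{j\ne i}|\mathcal A^j|$. Let the agents run exact MA-SPI forever, and let the observer see $n\le4^m/(86N)$ joint actions in every round. There is a reward $R'$ for agent $i$, with $\|R'\|\le1$, such that every estimator has $\|\cdot\|_{\rm sh}$-error at least $1/4$ with probability at least $1/4$, either under $R$ or under $R'$.*

*Proof.* See Appendix C. □

To compare the two kinds of learner, take $N=2$, $\alpha=2$, a fixed $\gamma$, and action sets of sizes $3$ and $m$. The tables of sampled MA-SPI are $O(\ln m)$, so $\Lambda$ is polynomial in $m$. With a sufficiently small inverse-polynomial step size, Theorem 6.3 needs polynomially many samples. On the same games, exact MA-SPI needs $\Omega(4^m)$.

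## 7. Examples

**Grid worlds.** Consider a communicating grid world with arbitrary joint-action rewards and $\gamma>0$. If moves are deterministic, Theorem 6.1 recovers each reward up to an ordinary potential shaping. Now suppose that every joint action leaves the state unchanged with positive probability. The graph of Lemma 4.4(c) then contains every edge of the state graph. So each reward is recovered **up to one additive constant**, from a single environment.

**Many agents.** Let $R(s,\boldsymbol a)=\sum_{j\ne i}r_j(s,a,a^j)$, so that $d$ is linear in $N$. Suppose that all action probabilities are at least $p$ and all transition probabilities are at least $q>0$. Let $\Pi(s)$ consist of the product distributions whose marginal probabilities are at least $p$.

Given $f\in\mathcal G$, fix $(s,a,s')$ at which $\|f\|$ is attained. There $f$ is a sum of $N-1$ independent terms $f_j(a^j)$, and
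$$\|f\|\le|\mathbb Ef|+\sum_j\sqrt{\operatorname{Var}(f_j)/p}\le\sqrt{N\,\mathbb Ef^2/p}.$$
Hence $f^2\ge p\|f\|^2/(2N)$ with probability at least $p/(2N)$ over the opponents' actions. Any two consecutive steps produce such a transition with probability at least $p^2q^2/(2N)$. Assumption 3.3 therefore holds for $\Lambda\ge4N/(pq)^2$. The sample complexity is polynomial in $N$, although most joint actions are never played.

## 8. Discussion on Generalization to Different Frameworks

Our proofs use that the learner keeps a table, that its backup is known, and that its reward is a deterministic function of public events. Hidden reward noise, private replay buffers and neural learners are not covered. The temperature matters only for scale. For the maximum and soft backups, dividing (2) by $\alpha$ reduces to $\alpha=1$, so $R/\alpha$ can be estimated without knowing $\alpha$.

The optimality in Theorem 6.5 concerns $\eta$ and $T$. We have not optimized the exponent of $\Lambda$, and $\Lambda$ can be exponentially large at low temperature. Some dependence on exploration is necessary, since a reward that is never collected affects nothing. We do not know whether the optimal dependence on $\eta$ is attainable when the step size is unknown, or whether it is attainable in polynomial time for $v=\max$.

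## 9. Conclusion

Agents that learn by temporal differences from public transitions disclose their joint-action rewards to a passive observer. They do so in every communicating game, at a minimax rate set by the product of the step size and the observation time. This information is carried by the sampling noise, and a model with exact evaluation can overstate the difficulty of multi-agent LfL exponentially.

## A. Proofs of the excitation and likelihood bounds

Apply Assumption 3.3 to indicators of states and of pairs $(s,a)$. It shows that the game is communicating and that expected hitting times are at most $\Lambda$. Applied to a frozen policy, it also gives $\pi_t(a|s)\ge1/\Lambda$. By Markov's inequality, from any history an awaited transition appears within $2\Lambda$ steps with probability at least $1/2$.

A union bound then gives an integer $G\le CL$ such that the following *covering event* has probability at least $1-\delta$: every pair $(s,a)$ occurs in every $G$ consecutive steps of $[0,T)$.

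We also use the *block bound*. If $J$ successive events each have conditional probability at least $p$, then at least $pJ/2$ of them occur with probability at least $1-e^{-pJ/8}$. This follows from binomial domination and the Chernoff bound. We prove the theorems with failure probability $O(\delta)$, which suffices after rescaling $\delta$.

### A.1. Anti-concentration

**Lemma A.1.** *Let $(z_t)$ be an admissible play, and let $\xi_{t+1}=\xi_t+\eta F_t(\xi_t,z_t)$ in dimension at most $C$, with $\xi_0$ and the maps $F_t$ deterministic. Suppose that, given the past, $z_t$ has law $P_{\xi_t}(\cdot|s_t)$, and that the stationary play $P_{\xi_0}$ is admissible. On the unit ball around $\xi_0$, suppose that:*

- *$F_t$ is bounded by $C$ and $C$-Lipschitz in $\xi$, and $\|F_{t+1}-F_t\|\le C\eta$;*
- *$P_\xi$ is $C$-Lipschitz in total variation.*

*Let $y$ be the difference of two coordinates. Suppose that $f=y(F_0(\xi_0,\cdot))$ belongs to $\mathcal G$, has $\|f\|\ge1$, and vanishes on all transitions that do not start at a given state $s_*$. Then there is $C_1\ge4\Lambda$ such that, whenever $C_1\le k\le1/(C_1\eta)$,*
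$$\mathbb P\big(|y(\xi_k)-y_0|\ge\eta\sqrt k/C_1\big)\ge1/C_1\tag{6}$$
*holds for $y_0=y(\xi_0)$. If $f$ also vanishes on some transition starting at $s_*$, then (6) holds for every $y_0\in\mathbb R$.*

*Proof.* The constants $C,C'$ below do not depend on $C_1$, which is chosen last.

*Step 1: linearization.* For $b\in\mathbb R^{\mathcal S}$, consider the square linear system in $(c,\psi)$
$$c+\psi(s)-\mathbb E_{P_\xi}[\psi(s')|s]=b(s),\qquad\psi(s_*)=0.$$
At $\xi_0$ the chain is irreducible, so the solution is unique. The number $c$ is the stationary mean of $b$, and $\psi(s)$ is the expected sum of $b-c$ before hitting $s_*$. The solution operator thus has norm at most $2\Lambda$. By a Neumann series, it has norm at most $4\Lambda$ and is $C$-Lipschitz on a ball of radius $1/C$ around $\xi_0$.

Apply it to each coordinate of $\mathbb E_{P_\xi}[F_t(\xi,z)|s]$. This gives
$$F_t(\xi,z)=\bar F_t(\xi)+\mu_t(\xi,z)+\psi_t(\xi,s)-\psi_t(\xi,s'),\qquad\mathbb E_{P_\xi}[\mu_t(\xi,z)|s]=0.\tag{7}$$
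Each term is bounded by $C$, is $C$-Lipschitz in $\xi$, and changes by at most $C\eta$ from $t$ to $t+1$.

Define the deterministic path $\bar\xi_0=\xi_0$, $\bar\xi_{t+1}=\bar\xi_t+\eta\bar F_t(\bar\xi_t)$. Since $\eta k\le1/C_1$, both paths stay in the ball up to time $k$. Let $M_t=\sum_{j<t}\mu_j(\xi_j,z_j)$, a martingale. The $\psi$ terms telescope up to $C\eta$ per step, so for $t\le k$,
$$\|\xi_t-\bar\xi_t-\eta M_t\|\le C\eta+C\eta\sum_{j<t}\|\xi_j-\bar\xi_j\|.$$
As $\mathbb E\|M_t\|\le C\sqrt k$, Gronwall's inequality gives $\mathbb E\|\xi_t-\bar\xi_t\|\le C\eta\sqrt k$. Substituting this back, with $Y=y(M_k)$,
$$y(\xi_k)=y(\bar\xi_k)+\eta(Y+r),\qquad\mathbb E|r|\le C(1+\eta k^{3/2})\le C\sqrt{k/C_1}.\tag{8}$$

*Step 2: drift and noise cannot both vanish.* Apply $y$ to (7) at $t=0$, $\xi=\xi_0$, and write the result as $f=c+\mu+\psi(s)-\psi(s')$. Note that $\mu\in\mathcal G$.

Along a transition that does not start at $s_*$, the function $\psi$ changes by at most $|c|+\|\mu\|$. Following a shortest path to $s_*$ gives $\|\psi\|\le(|\mathcal S|-1)(|c|+\|\mu\|)$. Evaluating $f$ on the transitions that start at $s_*$ then gives
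$$1\le\|f\|\le\Lambda(|c|+\|\mu\|).$$
If $f$ vanishes on a transition starting at $s_*$, complete that transition to a cycle by a shortest path back to $s_*$. Then $f=0$ on the cycle, and summing over it gives $|c|\le\|\mu\|$. In that case $\|\mu\|\ge1/(2\Lambda)$.

*Step 3: the case $\|\mu\|\ge1/(2\Lambda)$.* Whenever $|\mu(z_t)|\ge\|\mu\|/\Lambda$, the increment of $y(M_t)$ has absolute value at least $1/(2\Lambda^2)-C\eta k\ge1/(4\Lambda^2)$. The expected number of such times before $k$ is at least $\frac12\lfloor k/(2\Lambda)\rfloor$. Hence $\mathbb EY^2\ge k/C$. Azuma's inequality gives $\mathbb EY^4\le Ck^2$.

For every real $b$ we therefore have $\mathbb E(b+Y)^2\ge(b^2+k)/C$ and $\mathbb E(b+Y)^4\le C(b^2+k)^2$. By the Paley–Zygmund inequality, $\mathbb P(|b+Y|\ge\sqrt k/C')\ge1/C'$. For large $C_1$, (8) gives $\mathbb P(|r|>\sqrt k/(2C'))\le1/(2C')$. Taking $b=(y(\bar\xi_k)-y_0)/\eta$ proves (6) for every $y_0$.

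*Step 4: the case $|c|\ge1/(2\Lambda)$.* Each $y(\bar F_t(\bar\xi_t))$ is within $C\eta k\le1/(4\Lambda)$ of $c$. So $|y(\bar\xi_k)-y(\xi_0)|\ge\eta k/(4\Lambda)$. With probability at least $1/2$ we have $|Y+r|\le C\sqrt k\le k/(8\Lambda)$. Now (8) gives (6) for $y_0=y(\xi_0)$. □

### A.2. A wrong reward keeps mispredicting

By (1), the difference of two replays whose rewards differ by $\rho$ satisfies
$$D_{t+1}=D_t+\eta_te_t\big[\rho(s_t,\boldsymbol a_t)+\gamma W_t-D_t(s_t,a_t)\big],\qquad\min D_t(s_{t+1},\cdot)\le W_t\le\max D_t(s_{t+1},\cdot).\tag{9}$$

**Lemma A.2.** *In the setting of Theorem 6.1, fix $\rho$ in the span of the features. Let $D_t$ be any $\mathcal F_t$-measurable tables satisfying (9), and put $X_t=\operatorname{osc}D_t$. If $\eta T\ge C$, then with probability at least $1-e^{-\eta T/C}$,*
$$\sum_{t\le T/2}X_t^2\ge\eta T\|\rho\|_{\rm sh}^2/C.$$

*Proof.* Assume $\|\rho\|_{\rm sh}>0$. By the block bound, it suffices to find a length $n_0\le C/\eta$ such that, for all $t_0$,
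$$\mathbb P\Big(\sum_{t_0\le t<t_0+n_0}X_t^2\ge\|\rho\|_{\rm sh}^2/C\ \Big|\ \mathcal F_{t_0}\Big)\ge1/C.\tag{10}$$
Fix a reference action $a^\circ$ and a time $t$, and condition on $\mathcal F_t$. Put
$$g=D_t(\cdot,a^\circ),\qquad\tilde\rho(z)=\rho(s,\boldsymbol a)+\gamma g(s')-g(s),\qquad U=\|\tilde\rho\|\ge\|\rho\|_{\rm sh}.\tag{11}$$

*Small step sizes, $\eta\le1/(2C_1^2)$.* Let $k=\lfloor1/(C_1\eta)\rfloor$. Define auxiliary tables by $\Gamma_t=0$ and
$$\Gamma_{j+1}=\Gamma_j+\eta_je_j\big[\tilde\rho(z_j)/U+\gamma\Gamma_j(s_{j+1},a^\circ)-\Gamma_j(s_j,a_j)\big].$$
The residual $\Delta_j=D_j-g-U\Gamma_j$ has $\|\Delta_t\|\le X_t$. At step $j$ its updated entry becomes
$$(1-\eta_j)\Delta_j(s_j,a_j)+\eta_j\gamma\Delta_j(s_{j+1},a^\circ)+\eta_j\gamma\big(W_j-D_j(s_{j+1},a^\circ)\big).$$
Hence $\|\Delta_{j+1}\|\le\|\Delta_j\|+\Lambda\eta X_j$.

Let $(s_*,a_*)$ be the starting state and own action of a transition attaining $U$. Choose $a'\ne a_*$ and let $y(\Gamma)=\Gamma(s_*,a_*)-\Gamma(s_*,a')$. Since $\Lambda\eta k\le1$,
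$$U|y(\Gamma_{t+k})|\le X_{t+k}+2\|\Delta_{t+k}\|\le3\sqrt{\Xi_t},\qquad\Xi_t:=X_t^2+X_{t+k}^2+\frac1k\sum_{j=t}^{t+k-1}X_j^2.$$

Lemma A.1 applies to $\xi=(Q^1,\dots,Q^N,\Gamma)$, started at time $t$. Its regularity hypotheses follow from (1), Assumption 4.2, the bound $C$ on all tables, and the Lipschitz continuity of $\sigma$. The function $f$ is $(\eta_t/\eta)(\mathbf 1_{(s_*,a_*)}-\mathbf 1_{(s_*,a')})\tilde\rho/U$, which has the required properties. So, given $\mathcal F_t$, we have $\Xi_t\ge\eta\|\rho\|^2_{\rm sh}/C$ with probability at least $1/C_1$.

Given $\mathcal F_{t_0}$, the number of such $t\in[t_0,t_0+k)$ has mean at least $k/C_1$ and is at most $k$. It is therefore at least $k/(2C_1)$ with probability at least $1/(2C_1)$. Finally,
$$\sum_{t_0\le t<t_0+k}\Xi_t\le2\sum_{t_0\le j<t_0+2k}X_j^2,$$
which gives (10) with $n_0=2k$.

*Large step sizes, $\eta>1/(2C_1^2)$.* For a length $n_0$, put $\Sigma=\sum_{t\le j<t+n_0}X_j$. Each step changes a single entry, and each row has at least two entries. So $\|D_{j+1}-D_j\|\le X_j+X_{j+1}$, and for $t\le j<t+n_0-1$,
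$$\|D_{j+1}-D_j\|\le\Sigma,\qquad\|D_j-g\|\le3\Sigma.\tag{12}$$
With (9), this gives $|\tilde\rho(z_j)|\le\Sigma/\eta+6\Sigma$. Take $n_0=2\Lambda+1$. With probability at least $1/2$, some such $j$ has $|\tilde\rho(z_j)|\ge U/\Lambda$. Then $\Sigma\ge U/C$, and Cauchy–Schwarz gives (10). □

### A.3. Likelihood controls the logits

Let $\operatorname{Hel}(p,p')=1-\sum_a\sqrt{p_ap'_a}$, and let $\ell^*_u=\sum_{t<u}\ln\pi_t(a_t|s_t)$. For any $\mathcal F_t$-measurable distributions $p'_t$,
$$\mathbb E\Big[\sqrt{p'_t(a_t)/\pi_t(a_t|s_t)}\,\Big|\,\mathcal F_t\Big]\le e^{-\operatorname{Hel}(p'_t,\pi_t(\cdot|s_t))}.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-x}$, for all $u\le T$,
$$\sum_{t<u}\operatorname{Hel}(p'_t,\pi_t(\cdot|s_t))\le\tfrac12\Big(\ell^*_u-\sum_{t<u}\ln p'_t(a_t)\Big)+x.\tag{13}$$

**Lemma A.3.** *Let $\theta$ range over a box of dimension and side at most $C$. Let $Q_t^\theta$ be $\mathcal F_t$-measurable tables that are bounded by $C$ and $CT$-Lipschitz in $\theta$, and define $\ell$ by (4). Let $\mathcal N$ be a $T^{-2}$-net of the box with $\ln|\mathcal N|\le CL$. With probability at least $1-\delta$, the following holds. Whenever $\ell(\hat\theta)\ge\ell_T^*-CL$, the point $\theta\in\mathcal N$ nearest to $\hat\theta$ satisfies*
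$$\sum_{t<T}\big(\operatorname{osc}(Q^\theta_t-Q_t)(s_t,\cdot)\big)^2\le CL.$$

*Proof.* The Lipschitz bound gives $\ell(\theta)\ge\ell(\hat\theta)-C$. So (13) and a union bound over $\mathcal N$ bound the sum of the Hellinger terms by $CL$.

It remains to compare terms. Put $p=\pi_t(\cdot|s_t)$ and $p'=\sigma(Q_t^\theta(s_t,\cdot))$. The oscillation in the statement equals $\alpha\operatorname{osc}\ln(p'/p)$. If $\operatorname{Hel}(p,p')\le1/(8\Lambda)$, then $p\ge1/\Lambda$ implies $p'\ge1/(4\Lambda)$, and so $\|\ln(p'/p)\|^2\le32\Lambda\operatorname{Hel}(p,p')$. Otherwise the squared oscillation is at most $C$, because the tables are bounded. In both cases it is at most $C\operatorname{Hel}(p,p')$. □

The replays of Sections 5.1 and 5.3 satisfy these hypotheses. Indeed, an update is nonexpansive in the table and $C$-Lipschitz in $w$ and in the step size. It also preserves the ball of radius $(\|R\|+|v(0)|)/(1-\gamma)$ and every larger ball, where $R$ is the replayed reward.

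## B. Proofs of the error bounds

*Proof of Theorem 6.1.* We may assume $\eta T\ge CL^2$, since otherwise the bound is trivial. Intersect the covering event, the event of Lemma A.3, and the events of Lemma A.2 for $D_t=Q^\theta_t-Q_t$ over all $\theta\in\mathcal N$. The failure probability is $O(\delta)$.

We have $\ell(\hat\theta)\ge\ell^*_T-1$. Let $\theta$ be the net point nearest to $\hat\theta$, let $\rho$ be its reward error, and put $x_t=\operatorname{osc}D_t(s_t,\cdot)$. A row of $D$ does not change before the next visit to its state. So $X_t^2\le\sum_{t\le j<t+G}x_j^2$ for $t\le T/2$. Therefore
$$\eta T\|\rho\|^2_{\rm sh}/C\le\sum_{t\le T/2}X_t^2\le G\sum_{t<T}x_t^2\le CL^2.\tag{14}$$
Passing from $\theta$ to $\hat\theta$ costs at most $C/T^2$. □

*Proof of Theorem 6.2.* Let $\eta$ be the true step size. Fix a net point with step size $\eta'$ and reward error $\rho$, and put $D_t=Q_t^\theta-Q_t$. Use the notation (11) and $n_0=2\Lambda^2+2\Lambda+2$. The bounds (12) still hold, since they use only that each step changes one entry.

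Let $u_j=R(s_j,\boldsymbol a_j)+\gamma v(Q_j(s_{j+1},\cdot))-Q_j(s_j,a_j)$, and let $u'_j$ be the same quantity in the replay. By (1) and (12), $|u'_j-u_j-\tilde\rho(z_j)|\le6\Sigma$ and $|\eta'u'_j-\eta u_j|\le\Sigma$. Hence
$$|\eta'\tilde\rho(z_j)+(\eta'-\eta)u_j|\le7\Sigma\qquad(t\le j<t+n_0-1).\tag{15}$$

Let $z_*=(s_*,\boldsymbol a_*,s'_*)$ attain $U$. With conditional probability at least $1/(4\Lambda^2)$, the following happen in order.

1. The transition $z_*$ occurs at a first time $j\in[t,t+2\Lambda)$. This has probability at least $1/2$.
2. If $s'_*\ne s_*$, the play then reaches $s_*$ within $2\Lambda^2$ steps, without returning to $s'_*$. This has probability at least $1/(2\Lambda)$.
3. The next transition, at a time $j'$, is again $z_*$. This has probability at least $1/\Lambda$, by the waiting-time bound for a frozen policy.

To verify the second item, let $p$ be the probability of reaching $s_*$ before returning to $s'_*$. The play that restarts this same behavior at each return is admissible, and it needs at least $1/p$ steps on average to reach $s_*$. So $p\ge1/\Lambda$. The hitting time exceeds $2\Lambda^2$ with probability at most $1/(2\Lambda)$, which gives the claim.

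On this event, the rows $s_*$ and $s'_*$ are each updated exactly once during $[j,j')$. By (1), $|u_{j'}-u_j|\ge\eta(|u_j|-\gamma|u_l|)$ for some $l\in\{j,j+1\}$. Multiply by $|\eta'-\eta|$ and use (15) at $j$, $j'$ and $l$:
$$14\Sigma\ge\eta(\eta'U-7\Sigma)-\gamma\eta(\eta'U+7\Sigma).$$
Thus $\Sigma\ge\eta_0^2(1-\gamma)\|\rho\|_{\rm sh}/28$.

We may assume $T\ge CL^2$. The block bound gives $\sum_{t\le T/2}X_t^2\ge\eta_0^4T\|\rho\|^2_{\rm sh}/C$ with probability at least $1-e^{-T/C}$. Use this in place of Lemma A.2 in the previous proof. □

*Proof of Theorem 6.3.* We may assume $\eta n\ge CL$. By the block bound, with probability at least $1-\delta$, every state is visited at least $n/C$ times in every round. Within a round, the successive actions at a state are independent draws from $\pi_h$. Hoeffding's inequality, with a union bound over the number of visits, gives $\|\ln\hat\pi_h-\ln\pi_h\|\le C\sqrt{L/n}$ for all $h$, with probability $1-O(\delta)$.

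Let $Q^w_h$ be the final table of the replay that uses the true $\pi_h$, and put $X^h(w)=\operatorname{osc}(Q^w_h-Q^{w^*}_h)$. Perturbing all TD targets by at most $\varepsilon$ perturbs the table by at most $\varepsilon/(1-\gamma)$. So $X^h$ is $C$-Lipschitz in $w$. Also, $\alpha\ln\pi_{h+1}$ differs from $Q_h^{w^*}$ by a function of the state, so the objective in (5) is within $C\sqrt{L/n}$ of $\max_{h<H}X^h(w)$. Comparing $\hat w$ with $w^*$ gives
$$\max_{h<H}X^h(\hat w)\le C\sqrt{L/n}.\tag{16}$$

Now fix $w$, with reward error $\rho$, and fix a round. Index its steps from $0$ to $n$, and let $D_j$ be the difference of the replays of $w$ and $w^*$. Put $k=\lfloor1/(C_1\eta)\rfloor$ and condition on the history at step $t=n-k$. Define
$$u(z)=\rho(s,\boldsymbol a)+\gamma\langle\pi_h(\cdot|s'),D_t(s',\cdot)\rangle-D_t(s,a),\qquad U=\|u\|.$$
Taking $g(s)=\langle\pi_h(\cdot|s),D_t(s,\cdot)\rangle$ shows that $\|\rho\|_{\rm sh}\le U+\operatorname{osc}D_t$. The tables $\Delta_j=D_j-D_t$ satisfy
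$$\Delta_{j+1}=\Delta_j+\eta e_j\big[u(z_j)+\gamma\langle\pi_h(\cdot|s_{j+1}),\Delta_j(s_{j+1},\cdot)\rangle-\Delta_j(s_j,a_j)\big].$$
Hence $\|\Delta_n\|\le\eta kU\le U/4$.

If $U\le\|\rho\|_{\rm sh}/2$, it follows that $\operatorname{osc}D_n\ge\|\rho\|_{\rm sh}/4$. Otherwise apply Lemma A.1 to $\xi=\Delta/U$, with a kernel that does not depend on $\xi$. Choose $y$ as in Lemma A.2, at a transition attaining $U$. A third action at $s_*$ gives a transition on which $f=0$, so (6) holds with $y_0=-y(D_t)/U$.

In both cases, $X^h(w)\ge\sqrt\eta\,\|\rho\|_{\rm sh}/C$ with conditional probability at least $1/C_1$. Since $H\ge C\ln(n/\delta)$, with probability at least $1-\delta$ every point of a $(1/n)$-net of $[-B,B]^d$ has such a round. Apply this to the net point nearest to $\hat w$ and use (16). □

*Proof of Theorem 6.4.* First suppose that the integrals are exact. Put
$$\kappa_t=\operatorname{Hel}(\hat\pi_t,\pi_t(\cdot|s_t)),\qquad K_u=\sum_{t<u}\kappa_t,\qquad\Delta_t=Q_t-\tilde Q^{\theta^*}_t.$$
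Let $\tilde\ell_u(\theta)$ be the log-likelihood of the first $u$ actions under $\tilde Q^\theta$.

*Prediction controls the linearization.* By (3), $\Delta_0=0$ and the entry updated at step $t$ becomes
$$(1-\eta_t)\Delta_t(s_t,a_t)+\eta_t\gamma\langle p_t,\Delta_t(s_{t+1},\cdot)\rangle+\eta_t\gamma\alpha D_{\rm KL}(p_t\|\pi_t(\cdot|s_{t+1})).$$
For $\pi\ge1/\Lambda$ we have $D_{\rm KL}(p\|\pi)\le\Lambda\|p-\pi\|_2^2\le8\Lambda\operatorname{Hel}(p,\pi)$. If $s_{t+1}=s_t$, then $p_t=\hat\pi_t$. Otherwise $p_t=\hat\pi_{t+1}$ and $\pi_t(\cdot|s_{t+1})=\pi_{t+1}(\cdot|s_{t+1})$. So the last term is at most $C\eta(\kappa_t+\kappa_{t+1})$.

The linear part of this recursion is nonexpansive. On the covering event, it contracts by $1-\eta(1-\gamma)$ every $G$ steps. Therefore
$$\|\Delta_t\|\le C\eta\sum_{j<t}\big(1-\eta(1-\gamma)\big)^{\lfloor(t-1-j)/G\rfloor}(\kappa_j+\kappa_{j+1}).$$
This gives $\max_{t<u}\|\Delta_t\|\le C\eta K_u$ and $\sum_{t<u}\|\Delta_t\|\le CGK_u$. Hence
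$$\sum_{t<u}\|\Delta_t\|^2\le C\eta LK_u^2.\tag{17}$$

*The linearization controls prediction.* Restricting the mixture to a cube of side $T^{-2}$ containing $\theta^*$ gives
$$\sum_{t<u}\ln\hat\pi_t(a_t)=\ln\int e^{\tilde\ell_u(\theta)}\nu_0(d\theta)\ge\tilde\ell_u(\theta^*)-CL.\tag{18}$$
Put $b=\Delta_t(s_t,a_t)/\alpha$. Given $\mathcal F_t$, the ratio $\pi_t(a_t|s_t)/\sigma(\tilde Q_t^{\theta^*}(s_t,\cdot))(a_t)$ has mean $\mathbb Ee^{b}\,\mathbb Ee^{-b}$. By Hoeffding's lemma, this is at most $e^{\|\Delta_t\|^2/\alpha^2}$. The maximal inequality then gives, with probability at least $1-\delta$ and for all $u\le T$,
$$\ell^*_u-\tilde\ell_u(\theta^*)\le\alpha^{-2}\sum_{t<u}\|\Delta_t\|^2+L.\tag{19}$$

*Combining the two bounds.* Inequality (13) for $\hat\pi_t$, together with (17)–(19), gives
$$K_u\le C_2L+C_2\eta LK_u^2\qquad\text{for all }u\le T.$$
Let $\eta\le1/(9C_2^2L^2)$. If $K_{u-1}\le2C_2L$, then $K_u\le3C_2L$ because $\kappa_t\le1$. The displayed inequality improves this to $K_u\le2C_2L$. By induction $K_T\le2C_2L$, which proves the prediction bound.

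Now (17) gives $\sum_{t<T}\|\Delta_t\|^2\le CL$, and (19) gives $\tilde\ell_T(\hat\theta)\ge\ell_T^*-CL$. For $\theta\in\mathcal N$, the tables $D_t=\tilde Q^\theta_t-\tilde Q_t^{\theta^*}$ satisfy (9) with $W_t=\langle p_t,D_t(s_{t+1},\cdot)\rangle$, so Lemma A.2 applies to them. For the net point nearest to $\hat\theta$, Lemma A.3 and the bound on $\Delta_t$ give $\sum_{t<T}x_t^2\le CL$. The recovery bound follows as in (14).

*Computation.* Each coordinate of a prediction is a ratio of two integrals over $\Theta$, whose integrands have concave, $CT^2$-Lipschitz logarithms. Such an integral over a box can be approximated within a factor $1\pm\varepsilon$, with failure probability $\delta'$, in randomized time polynomial in the dimension, the side, the Lipschitz constant, $1/\varepsilon$ and $\ln(1/\delta')$ (Applegate & Kannan, 1991).

Take $\varepsilon=1/(10T)$ and $\delta'=\delta/(CT)$, and normalize the predictions. This changes (18) by $O(1)$. The other steps hold for the approximate predictions, once the observer's random bits are included in $\mathcal F_0$. The final maximization is a convex program. □

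## C. Proofs of the lower bounds

Both proofs use Le Cam's two-point method. Suppose that two rewards are at distance $\varepsilon$ and that the laws of the data have KL divergence at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator then errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of the two rewards. We also use $D_{\rm KL}(\sigma(q)\|\sigma(q'))\le(\operatorname{osc}(q-q'))^2/(8\alpha^2)$, which follows from Hoeffding's lemma.

*Proof of Theorem 6.5.* Take one state and two agents with actions $a,b\in\{\pm1\}$. The opponent has zero reward. Both tables start at the constant $\gamma v(0)/(1-\gamma)$. Subtracting this constant from the tables, we may assume that $v(0)=0$ and that they start at zero.

Compare $R=0$ with $R'=\varepsilon ab$, where $\varepsilon=\min\{1,\alpha(1-\gamma)/\sqrt{\eta T}\}$. Their distance is $\varepsilon$. In both games the tables are bounded independently of $\eta$ and $T$, and hence so is $\Lambda$.

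Under $R$, all actions are independent and uniform. Replay $R'$ on these data, and let $y_t=Q'_t(1)-Q'_t(-1)$. Then $y_{t+1}=y_t+\eta a_tu_t$, where $u_t=\varepsilon a_tb_t+\gamma v(Q'_t)-Q'_t(a_t)$. We have $|u_t|\le2\varepsilon/(1-\gamma)$ and $\mathbb E[a_tu_t|\mathcal F_t]=-y_t/2$. Thus
$$\mathbb Ey_{t+1}^2\le(1-\eta)\mathbb Ey_t^2+\frac{4\eta^2\varepsilon^2}{(1-\gamma)^2},\qquad\text{so}\qquad\mathbb Ey_t^2\le\frac{4\eta\varepsilon^2}{(1-\gamma)^2}.$$
By the chain rule, the divergence between the two laws is at most $\sum_{t<T}\mathbb Ey_t^2/(8\alpha^2)\le1/2$. □

*Proof of Theorem 6.6.* With one state, the continuation value does not depend on the action. So exact MA-SPI is the iteration $\pi^j_{h+1}=\sigma(R^j(\cdot,\boldsymbol\pi_h^{-j}))$.

The map $\sigma$ is $(1/\alpha)$-Lipschitz from $\ell_\infty$ to $\ell_1$. For rewards bounded by 1, the iteration therefore contracts the metric $\max_j\|\pi^j-\pi'^j\|_1$ by the factor $(N-1)/\alpha\le1/2$. Let $\boldsymbol\pi_\infty$ be its fixed point.

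Choose $\zeta\in\mathbb R^m$ with $\|\zeta\|=1$, orthogonal to the $m-1$ vectors $\boldsymbol\pi^{-i}_\infty$ and $\boldsymbol\pi_h^{-i}$, $0\le h\le m-3$. Let $\chi$ equal $1$ and $-1$ on two actions of agent $i$, and $0$ on the others. Put
$$R'=R+\tfrac12\chi(a)\zeta(\boldsymbol a^{-i}).$$
Then $\|R'\|\le1$ and $\|R'-R\|_{\rm sh}=1/2$. The two games have the same policies in rounds $h\le m-2$, the same fixed point, and the same limiting logits $R^j(\cdot,\boldsymbol\pi_\infty^{-j})/\alpha$.

In either game, $\boldsymbol\pi_{h-1}$ is within $2\cdot2^{-(h-1)}$ of $\boldsymbol\pi_\infty$. So the logits of round $h$ are within $2\cdot2^{-h}$ of their common limit, and they differ between the games by at most $4\cdot2^{-h}$. One action of one agent in round $h$ then contributes at most $8\cdot4^{-h}$ to the divergence. Over the infinite run, the divergence is at most
$$8nN\sum_{h\ge m-1}4^{-h}\le43\,nN\,4^{-m}\le\tfrac12.\qquad\square$$
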